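# The Optimal Effective Width in Sparsity-Aware Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity-aware bound of Muthukumar and Sulam charges a deep ReLU network an *effective width* proportional to its number of active neurons. We study how far this factor can be lowered on their hypothesis class, which is defined through the reduced Babel function. For $K\ge15$ hidden layers of width $d$ at sparsity level $1\le s\le d/2$, the answer is governed by

$$d_\star=(d-s)\left(\frac{2}{1+s^{1/K}}\right)^{K}.$$

We prove a lower bound, using networks with stable inactive sets, together with a new upper bound. Both equal $d_\star$ up to $d^{o(1)}$ when $K=o(\log d)$, and also when $s=o(d)$ and $s^{1/K}\in\{2,4,8,\dots\}$. At fixed depth the optimal effective width is therefore $d/s$ rather than $d-s$. At depth $\log_2 s$, with $s=o(d)$, it is $d/s^{\log_2(3/2)}$. When half of the neurons are inactive the width can be removed from the bound, up to logarithms, but only at a price exponential in depth.

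## 1 Introduction

Generalization bounds for over-parameterized networks often measure the distance of a trained model from a reference model, such as its initialization or the center of a prior. For deep ReLU networks, these bounds also depend on the width. Neyshabur et al. (2018) multiply the squared Frobenius norm by $d\log d$, and Bartlett et al. (2017) use a mixed norm that can be $\sqrt d$ times the Frobenius norm. With one hidden layer this dependence can be removed up to logarithms (Daniely and Granot, 2024; Lei and Xie, 2026). It cannot be removed when the first layer is followed by an arbitrary Lipschitz function (Magen and Shamir, 2023).

Muthukumar and Sulam (2023a) use activation sparsity to reduce it. If $s$ neurons per layer are stably inactive, their bound replaces $d\log d$ by an effective width of order $(d-s)\log d$. It also replaces each spectral norm by a computable estimate of the norms of active sub-matrices, based on the *reduced Babel function*. They give no lower bound, which leaves open whether the number of active neurons is the right quantity.

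**Our contributions.** We determine the smallest effective width for which a bound of their form holds, over a range of depths and sparsity levels. Our lower bound is a family of networks in their class that fit arbitrary labels with zero margin loss and zero sparse loss. It applies at every sparsity level, and shows that no such bound with polynomial dependence on depth can have effective width $(d-s)^{0.41}$. Our upper bound shows that the same family is essentially extremal. It divides the effective width by the power mean of order $1/K$ of $1$ and $\min\{s,d-s\}$, and it needs no assumption on the activations. Both results come from an exact trade-off, imposed by the reduced Babel function, between cancellation within a layer and the size of its output.

**Manuscript organization.** Section 2 describes this trade-off for one layer. Section 3 states the main results and discusses them, and Section 4 lists what remains open. The proofs are in the appendix.

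### 1.1 Notation and Definitions

We write $\sigma$ for the ReLU, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|A|$ for the entrywise absolute value of a matrix. The letter $C$ denotes absolute constants. Throughout, $1\le s\le d-2$ and

$$a=d-s,\qquad t=\min\{s,a\},\qquad \kappa=\frac{d-1}{a-1},\qquad d_\star=a\left(\frac{2}{1+t^{1/K}}\right)^K .$$

Thus $a$ counts active neurons, and $a/t\le d_\star\le\min\{2^Ka/t,\ a/\sqrt t\}$. We write $X\gtrapprox Y$ if $X\ge Y\exp(-C\sqrt{\log a}\,\log\log a)$.

**Definition 1** (Reduced row norm and Babel function; Muthukumar and Sulam, 2023a). For a matrix $W=(w_{il})$ with $n$ columns and a column sparsity $s'$, let

$$B_{ij}=\max_{|T|=n-s'}\Big|\sum_{l\in T}w_{il}w_{jl}\Big|,\qquad \|W\|_{\rm red}^2=\max_iB_{ii}.$$

If $W$ has $d$ rows, let

$$\mu(W)=\frac1{\|W\|_{\rm red}^2}\ \max_{|J|=a}\ \max_{i\in J}\sum_{j\in J\setminus\{i\}}B_{ij},\qquad \mu(0)=0 .$$

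We take $s'=0$ in the first layer and $s'=s$ in all other layers.

### 1.2 Learning Theoretic Framework

Inputs lie in the unit ball of $\mathbb R^{d_0}$ and labels in $\{\pm1\}$. A predictor is a bias-free network $h(x)=W_{K+1}\sigma(W_K\cdots\sigma(W_1x))$ with hidden width $d$ and scalar output. Its risk is $R_0(h)=\Pr[yh(x)<0]$. On $m$ i.i.d. samples, $\hat R_\gamma(h)$ is the fraction with $yh(x)<\gamma$.

The class $\mathcal H$ of Muthukumar and Sulam consists of the networks with $\|W_k\|_{\rm red}\le\xi_k$ for $k\le K+1$ and $\mu(W_k)\le\eta_k$ for $k\le K$. With $\eta_{K+1}=0$, put

$$\nu_k=\xi_k\sqrt{1+\eta_k},\qquad \zeta_k=\nu_1\cdots\nu_k,\qquad \zeta=\zeta_{K+1}.$$

For a reference network with weights $W_k^0$, fixed before sampling, let

$$\mathcal H_D=\Big\{h\in\mathcal H:\ \sum_k\|W_k-W_k^0\|_F^2/\nu_k^2\le D^2\Big\}.$$

Let $x_k$ be the output of layer $k$, with $x_0=x$. The *sparse local radius* $r_k(h,x)$ is the positive part of the $s$-th largest entry of $-W_kx_{k-1}/(\xi_k\zeta_{k-1})$. The *sparse loss* $\hat S_\gamma(h)$ is the fraction of samples with $r_k<\gamma$ for some $k$.

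**Definition 2** (Optimal effective width). A number $w$ is *admissible* for $(d,s,K)$ if the following holds for all $d_0,\xi,\eta,W^0,D,m$, all $\gamma\in(0,1]$ and all data distributions. With probability at least $1/2$, every $h\in\mathcal H_D$ satisfies

$$R_0(h)\le \hat R_{\gamma\zeta}(h)+2K\hat S_\gamma(h)+\log^3(3m)\sqrt{\frac{wD^2/\gamma^2+1}{m}} .\tag{1}$$

We denote the infimum of the admissible numbers by $d_{\rm opt}$.

Theorem 3 of Muthukumar and Sulam (2023a) has this form when used with their Gaussian prior and relative perturbations $\gamma/(8(K+1))$. Up to logarithms and powers of $K$, its $w$ is their $d_{\rm eff}$, which has order $a\log d$ when $d_0\le a$. Their distance is normalized by $\xi_k$ in place of $\nu_k$, so it is at least ours. All results below hold under either normalization.

## 2 Warm Up: Cancellation in a Single Layer

To see which layers the class allows, define

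$$\operatorname{cost}(U)=\max_i\sum_{j\ne i}\ \max_{|S|\le s}\Big|\sum_{l\notin S}U_{il}U_{jl}\Big| .$$

A layer with unit rows contributes at most $1+\operatorname{cost}(U)$ to $\zeta^2$. Block-diagonal repetition does not change the cost. For a power of two $n$, let $H_n$ be the orthogonal Walsh–Hadamard matrix.

*Small blocks.* The entrywise product of two distinct rows of $H_b$ has positive part of mass $1/2$ and negative part of mass $1/2$. Hence

$$\operatorname{cost}(H_b)\le (b-1)/2.\tag{2}$$

*Repeated columns.* The matrix $H_n\otimes\mathbf 1_s^\top/\sqrt s$ has orthonormal rows with entries $\pm1/\sqrt{ns}$. Deleting $s$ columns changes an inner product by at most $1/n$. Hence

$$\operatorname{cost}\big(H_n\otimes\mathbf 1_s^\top/\sqrt s\big)\le1.\tag{3}$$

These examples suggest the formula for $d_\star$ when $s\le a$. By (3), about $a/s$ coordinates can be mixed at constant cost. By (2), each further layer can multiply this number by $b$ while multiplying $\zeta^2$ by only $(1+b)/2$. The neurons run out when $b^K=s$, at which point the ratio is $(a/s)(2b/(1+b))^K=d_\star$.

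The next lemma shows that every layer splits into two parts with these behaviors.

**Lemma 1** (Structure of a layer). *Let $W\in\mathbb R^{d\times d}$ satisfy $\sum_{j=1}^dB_{ij}\le1$ for all $i$, at column sparsity $s$. Then $W=A+L$, where $\|L\|_F^2\le 8Kd/t$ and, for some $\alpha_i,\beta_i\ge0$,*

$$|A||A|^\top\preceq\operatorname{diag}(\alpha),\qquad AA^\top\preceq\operatorname{diag}(\beta),\qquad \alpha_i+\beta_i\le2(1+1/K).$$

*Moreover, $\|A\|_2^2\le1+1/K$.*

The numbers $\alpha_i$ will control the growth of each neuron's complexity, and the numbers $\beta_i$ the growth of its magnitude. A neuron can gain complexity only by losing magnitude.

## 3 The Optimal Effective Width

### 3.1 A Lower Bound

**Theorem 1.** *Let $a$ exceed an absolute constant, let $s\ge1$ be arbitrary, and let $15\le K\le2^{\sqrt{\log_2a}}$. Let $b_1,\dots,b_K\ge1$ be powers of two with product at most $t$. There are $d_0\le a$, hyper-parameters $\xi,\eta$, a reference network, $\gamma\in(0,1]$, and points $x^{(1)},\dots,x^{(N)}$ with $a/3\le N\le a^2$, such that*

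$$N\gamma^2\ \gtrapprox\ \frac at\prod_{j=1}^K\frac{2b_j}{1+b_j}\tag{4}$$

*and the following holds. For every $y\in\{\pm1\}^N$, some $h\in\mathcal H_1$ satisfies*

$$y_ih(x^{(i)})=\gamma\zeta\quad\text{and}\quad r_k(h,x^{(i)})\ge\gamma\qquad\text{for all } i,k .$$

*This network differs from the reference only in its first layer.*

The first layer stores an error-correcting encoding of the labels. The remaining layers form a fixed decoder, built from the matrices in (2) and (3).

The obstruction applies to all learners. With random labels and the uniform distribution on these points, any learner given at most $N/2$ samples has expected error at least $1/4$.

### 3.2 A Matching Upper Bound

**Theorem 2.** *For all $K\ge1$, all $d_0,\xi,\eta,W^0,D$ and all $\gamma>0$, with probability at least $1-\delta$, every $h\in\mathcal H_D$ satisfies*

$$R_0(h)\le\hat R_{\gamma\zeta}(h)+CK^5\kappa^{K+1}\log^{5/2}(mdK)\sqrt{\frac{d_\star D^2}{\gamma^2m}}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$

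All layers may be trained, and the reference is arbitrary. The factor $\kappa^{K+1}$ is an absolute constant when $s\le d/(2K)$.

**Corollary 1.** *Let $a\to\infty$ with $15\le K\le2^{\sqrt{\log_2a}}$.*

1. *For every $s$, we have $d_{\rm opt}\ge a^{-o(1)}t^{-0.085}d_\star$. If $K\ge\log_2t$, then $d_{\rm opt}\ge a^{1-o(1)}t^{-\log_2(3/2)}\ge a^{0.415-o(1)}$.*
2. *If $K\log\kappa=o(\log a)$, then $d_{\rm opt}\le a^{o(1)}d_\star$.*
3. *Under the condition in part 2, if either $K=o(\log a)$ or $t^{1/K}$ is a power of two, then $d_{\rm opt}=a^{\pm o(1)}d_\star$.*

For $s=o(d)$, part 3 gives the following values at integer depths $K\ge15$.

| Depth $K$ | $d_{\rm opt}$, up to $d^{o(1)}$ |
|---|---|
| $o(\log d)$ | $d/s$ |
| $\frac14\log_2s$ | $d/s^{\frac14\log_2(17/2)}\approx d/s^{0.772}$ |
| $\frac12\log_2s$ | $d/s^{\frac12\log_2(5/2)}\approx d/s^{0.661}$ |
| $\log_2s$ | $d/s^{\log_2(3/2)}\approx d/s^{0.585}$ |

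**Sparsity.** At $s=\sqrt d$, the original effective width is essentially the dense one, whereas at fixed depth the optimum is $d^{1/2+o(1)}$. If $s/d$ is any constant in $(0,1)$ and the depth is fixed, Theorem 2 depends on the width only through logarithms. Since that theorem has no sparse loss, the gain comes from the constraint on the weights. This constraint can be severe: the layer $H_d$ has spectral norm one but requires $\nu_k^2\ge s/2$ for $s\le d/2$. Our upper bound concerns margins normalized by the Babel estimate $\zeta$, as in the original theorem.

**Dependence on depth.** At $s=d/2$ and $15\le K\le\log_2s$, Theorem 1 gives $d_{\rm opt}\gtrapprox(4/3)^K$. A bound of the form (1) can therefore be polylogarithmic in width, or polynomial in depth, but not both. This remains true however heavily the sparse loss is weighted, since that loss vanishes in the construction.

**Comparison to related work.** Awasthi et al. (2024) and Li et al. (2026) study sparsely activated networks with one hidden layer, the latter with nearly tight bounds. Daniely and Granot (2019) treat deep networks near a reference, but require smooth activations. Shamir (2026) obtains a width-independent bound for deep networks with a zero reference, at rate $m^{-1/4}$, and notes that the proof does not readily extend to other references. Theorem 2 has rate $m^{-1/2}$ and allows any reference, under the Babel constraint. Our construction shares with Magen and Shamir (2023) the idea of storing all labels in a small weight perturbation. Their decoder is a general Lipschitz function, while ours must be a ReLU network with controlled depth and Babel function. We know of no earlier lower bound for this class. Borrowed techniques are credited where they are used.

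## 4 Conclusion

On the class defined by the reduced Babel function, the number of active neurons overstates the effective width by a power mean of the sparsity level, and in the regimes of Corollary 1(3) nothing more can be gained. The results are asymptotic, and we have not optimized the power of $K$ or the minimum depth of 15.

Two gaps remain. When $t^{1/K}$ is not a power of two, and especially when $K\gg\log t$, our bounds can differ by up to $t^{0.085}$. When $K\log\kappa$ is comparable to $\log a$ or larger, as for very sparse networks, the lower bound still holds but the factor $\kappa^{K+1}$ prevents a match. Removing that factor would require using the sparse loss.

## A Missing Proofs

### A.1 Structure of a Single Layer

**Proof of Lemma 1.** For rows $i,j$, write $z_l=w_{il}w_{jl}$ and $z(S)=\sum_{l\in S}z_l$. Every $\lambda\in[0,1]^d$ with sum $a$ is an average of indicators of $a$-element sets, so

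$$\Big|\sum_l\lambda_lz_l\Big|\le B_{ij}.\tag{5}$$

*The split.* Let $|S|=u\le t$. Apply (5) with weight $1$ on $S$ and $(a-u)/(d-u)$ elsewhere. Apply it again with weight $0$ on $S$ and $a/(d-u)$ elsewhere. Together these give $|z(S)|\le2B_{ij}$. Separating signs gives $\sum_{l\in S}|z_l|\le4B_{ij}$. Summing over $j$, with $c_l=\sum_j|w_{jl}|$, we obtain

$$\sum_{l\in S}|w_{il}|c_l\le4\qquad\text{whenever }|S|\le t .$$

Put $\delta=1/(2K)$. Let $S_i$ contain the $\lfloor\delta t\rfloor$ columns with the largest values of $|w_{il}|c_l$. Let row $i$ of $A$ keep the entries in $S_i$, and put $L=W-A$. Since $\lfloor\delta t\rfloor+1\le t$, every $l\notin S_i$ has $|w_{il}|c_l\le4/(\delta t)$. Each nonzero column therefore satisfies

$$\sum_iL_{il}^2\le\frac{4}{\delta tc_l}\sum_i|w_{il}|=\frac{8K}{t}.$$

*The trade-off.* Let $E=(a/d)LL^\top$ and $U=S_i\cup S_j$. Then $z(U^c)=(LL^\top)_{ij}$ and $|U|\le\min\{t,\delta d\}$. For $S\subseteq S_i\cap S_j$, apply (5) with weight $1$ on $S$, weight $0$ on $U\setminus S$, and weight $\lambda_S=(a-|S|)/(d-|U|)\le1$ on $U^c$.

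The choice $S=\emptyset$ gives $|E_{ij}|\le B_{ij}$. In general $\lambda_Sd/a\in[1-\delta,1/(1-\delta)]$, so

$$|z(S)+E_{ij}|\le(1+2\delta)B_{ij}.$$

Let $p$ and $n$ be the total positive and negative masses of $z$ on $S_i\cap S_j$. Taking $S$ to be the positive coordinates and then the negative ones yields

$$p+n+|p-n+2E_{ij}|=2\max\{p+E_{ij},\,n-E_{ij}\}\le2(1+1/K)B_{ij}.$$

Here $p+n=(|A||A|^\top)_{ij}$ and $p-n=(AA^\top)_{ij}$. Let $\alpha_i$ and $\beta_i$ be the absolute row sums of $|A||A|^\top$ and $AA^\top+2E$. Then $\alpha_i+\beta_i\le2(1+1/K)$.

A symmetric matrix is dominated by the diagonal matrix of its absolute row sums, and $E\succeq0$. This proves both matrix inequalities. The absolute row sums of $AA^\top$ are at most $\alpha_i$, so also $AA^\top\preceq\operatorname{diag}(\alpha)$. Averaging the two bounds on $AA^\top$ gives the last claim. ∎

### A.2 The Lower Bound

Put $\ell=\sqrt{\log_2a}$ and $q=2^{\lceil\ell\rceil}-1$. Fixed powers of $q$ and $K$ are absorbed by $\gtrapprox$. The next lemma is the classical decoding of Reed–Muller codes along lines (Beaver and Feigenbaum, 1990), rewritten to use only translations.

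**Lemma 2** (Decoding by shifts). *Let $n\le a$ be a power of two and $G=\mathbb F_2^{\log_2n}$. There are an integer $1\le k\le n$ with $k\gtrapprox n$, and shifts $u_{i,\lambda}\in G$ for $i\in[k]$, $\lambda\in[q]$, with the following property. Every $y\in\{\pm1\}^k$ has an encoding $c_1,\dots,c_q\in\{\pm1\}^G$ such that*

$$\prod_{\lambda=1}^qc_\lambda(v+u_{i,\lambda})=y_i\qquad\text{for all } i\in[k],\ v\in G .$$

**Proof.** Let $\mathbb F$ be the field with $q+1$ elements and $r=\lfloor\log_{q+1}n\rfloor\le\ell$. Write $G=\mathbb F^r\times G'$ as an additive group. All our functions ignore $G'$. Choose $I\subset\mathbb F$ of size $\lfloor(q+1)/(2\ell)\rfloor$ and index the message by $I^r$. Then $k=|I|^r\ge n(4\ell)^{-\ell}/(q+1)$.

Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Interpolate a polynomial $f$, of degree less than $|I|$ in each variable, with $\psi(f(p))=y_p$ on $I^r$. Its total degree is less than $q$. Since $\sum_{\lambda\in\mathbb F}\lambda^j=0$ for $0\le j<q$, and the characteristic is two,

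$$f(p)=\sum_{\lambda\ne0}f(p+\lambda v).$$

For the $q$ nonzero elements $\lambda$, take $c_\lambda(v)=\psi(f(\lambda v))$ and $u_{p,\lambda}=p/\lambda$. ∎

**Proof of Theorem 1.** We first build a decoder with input-dependent biases, and then remove the biases.

*Parameters.* Let $a'=a/(16Kq^2)$. Discard the last 15 of the $b_j$. Halve remaining factors larger than one, one at a time, until their product $n_1$ is at most $a'$. This reduces the right side of (4) by a factor at most $2^{16}a/a'$, so it suffices to treat the new factors.

Let $n_0$ be the largest power of two not exceeding $\max\{1,a'/t\}$. Then $n_0\gtrapprox a/t$ and $n_0n_1\le a'$. If $n_0>1$, then $t=s$ and $n_0s\le a'$. Let $k_0,k_1$ be the message lengths in Lemma 2 for $n_0,n_1$, and put $\varsigma=1/(4K\sqrt a)$.

*Encoding.* The points are indexed by $(e,i,j)\in[\lfloor a/2\rfloor]\times[k_1]\times[k_0]$, so $a/3\le N\le a^2$. For each $(e,i)$, encode $(y_{e,i,j})_j$ as a word $w^{e,i}\in\{\pm1\}^{qn_0}$. For each $e$ and each position $o\in[qn_0]$, encode $(w^{e,i}_o)_i$ as $q$ blocks of length $n_1$.

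For a given $e$ this produces $q^2n_0$ blocks. Apply $H_{n_1}$ to each, concatenate them, and rescale to obtain a vector $v^e$ of norm $\varsigma$.

*Elementary operations.* A *step* maps a signal $v$ to $\sigma(Uv+p)-p'$, where $\|U\|_2\le1$. The offsets $p,p'$ have entries in $[-\varsigma,\varsigma]$. They may depend on the point but not on the labels, and are zero unless specified. The following operations are available on signals of norm at most $\varsigma$.

(a) *Linear maps.* Taking $p=p'=\varsigma\mathbf 1$ computes $Uv$ in one step. In particular, we can repeat a coordinate $n$ times using $\mathbf 1_n/\sqrt n$, or merge $n$ equal coordinates using its transpose. Both preserve the norm and have cost at most one.

(b) *Signs.* To multiply a coordinate $z$ by a point-dependent sign $\chi$, first use $U=(1,-1)^\top/\sqrt2$ and $p=\chi\varsigma U$. Then use $U=(1,1)/\sqrt2$ and $p'=\varsigma/2$. The result is $(|z+\chi\varsigma|-\varsigma)/2=\chi z/2$.

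(c) *Products.* Suppose $q$ coordinates equal $\pm\omega$, where $\omega$ is independent of the labels. If $j$ of them are positive, their mean $z$ equals $z_j=\omega(2j-q)/q$. A step with $U=\mathbf 1\mathbf 1^\top/q$ computes $\sigma(z-z_0),\dots,\sigma(z-z_{q-1})$. The combination

$$\sigma(z-z_0)+2\sum_{l=1}^{q-1}(-1)^l\sigma(z-z_l)$$

equals $0$ for even $j$ and $2\omega/q$ for odd $j$. A second step divides this combination by $2\sqrt q$ and subtracts $p'=\omega/(2q^{3/2})$. As $q$ is odd, the result is $\omega/(2q^{3/2})$ times the product of the signs.

Each step in (b) and (c) has cost at most one, also when applied to disjoint groups in parallel.

*Decoding.* We use the identity $H_n\operatorname{diag}\big((-1)^{u\cdot v}\big)_{v\in G}H_nc=c(\cdot+u)$. On the point $(e,i,j)$, proceed as follows.

1. Load $v^e$, with offsets as in (a). This is one step, whose matrix is given below.
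2. Multiply each block by the signs corresponding to its shift $u_{i,\lambda}$ (two steps).
3. Apply $H_{n_1}=\bigotimes_lH_{b_l}$ to each block, one factor at a time ($K-15$ steps). The blocks are now the shifted encodings.
4. Take products over $\lambda$, then merge the $n_1$ equal results for each position $o$ (three steps). The signal is now a positive multiple of $w^{e,i}$.
5. Shift the $q$ blocks of $w^{e,i}$ by the shifts for index $j$, using $H_{n_0}$, signs, and $H_{n_0}$ again (six steps). Implement each $H_{n_0}$ by repeating coordinates $s$ times and applying the matrix in (3). If $n_0=1$, use six identity steps instead.
6. Take products and merge the results (three steps).

There are $K$ steps in total. Every signal has dimension at most $\bar n=2q^2a'=a/(8K)$. Signs multiply the norm by $1/2$ and products by $1/(2q^2)$. The final signal is thus $\varsigma'y_{e,i,j}$ for a fixed $\varsigma'\in[\varsigma/(16q^4),\varsigma]$.

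*Removing biases.* Let $U_k,p_k,p_k'$ describe step $k$. The *signal neurons* of layer $k$ hold the signal plus $p_k'$. Layer $1$ needs the bias $\mathbf c_1=p_1$, and layer $k\ge2$ needs $\mathbf c_k=p_k-U_kp_{k-1}'$. For the output layer take $U_{K+1}=1$ and $p_{K+1}=0$. Each bias has squared norm at most $4\bar n\varsigma^2$.

The input for $(e,i,j)$ consists of:

- half of the $e$-th standard basis vector of $\mathbb R^{\lfloor a/2\rfloor}$;
- a block of zeros of the same length as $v^e$;
- the vectors $\sqrt K\sigma(\mathbf c_k)$ and $\sqrt K\sigma(-\mathbf c_k)$, for each $k\le K+1$;
- one coordinate equal to $\varsigma\sqrt{Kt}$ for each hidden layer.

Its squared norm is at most $1/4+K(K+1)\varsigma^2(4\bar n+t)\le1$.

Each coordinate of the last two kinds is copied by *carrier neurons*, with a single weight $1$, until the layer that uses it. A signal neuron receives its bias from two private carriers, with weights $\pm1/\sqrt K$. Each hidden layer also has $s$ *silent neurons*, which put weight $-1/\sqrt{Kt}$ on that layer's last coordinate. Their pre-activation is $-\varsigma$.

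Signal neurons and carriers number at most $\bar n+(K+1)(2\bar n+1)\le a/2$ per layer. The same count gives $d_0\le a$. Fill each layer to width $d$ with zero rows.

Let $\Delta$ have columns $2v^e$. On the first two input blocks, the signal rows of the first layer are $[\Delta,\ (I-\Delta\Delta^\top)^{1/2}]$. These rows are orthonormal and load $v^e$. The reference network uses $[0,\ I]$ instead, and is otherwise identical. Since $\|\Delta\|_F^2\le1/8$, the squared distance is at most $\|\Delta\|_F^2+\|\Delta\|_F^4\le1$.

*Membership in the class.* Every row has squared norm at most $1+2/K$, so take $\xi_k^2=1+2/K$. Every hidden layer contains a carrier, so $\|W_k\|_{\rm red}\ge1$.

Rows of different kinds have disjoint supports, as do distinct carriers. The private bias columns contribute nothing to off-diagonal inner products. A set of $a$ rows contains at most $t$ silent rows, whose off-diagonal sums are therefore at most $1/K$. We can thus take $\eta_1=1/K$ and $\eta_k=\operatorname{cost}(U_k)+1/K$ for $2\le k\le K$. All the networks lie in $\mathcal H_1$, and (2) and (3) give

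$$\zeta^2\le C\prod_l\frac{1+b_l}{2}.$$

Put $\gamma=\varsigma'/\zeta$. All margins equal $\gamma\zeta$. Since every $\nu_k\ge\xi_k\ge1$, the silent neurons give $r_k\ge\varsigma/\zeta\ge\gamma$. Finally,

$$N\gamma^2\gtrapprox\frac{a\,n_0n_1\,\varsigma^2}{\zeta^2}\gtrapprox\frac at\prod_l\frac{2b_l}{1+b_l}.\qquad ∎$$

### A.3 The Upper Bound

We use the standard facts (G1)–(G5) listed in Appendix B. Fix a sample and equip $V=\mathbb R^m$ with the norm $\|f\|^2=m^{-1}\sum_nf(n)^2$. An *array* $f=(f_l)_l$ has rows in $V$ and norm $\|f\|^2=\sum_l\|f_l\|^2$. Matrices act on the row index.

A *dictionary* $\mathcal G$ is a closed, convex, symmetric subset of the unit ball of $V$. Its gauge is $\|f\|_{\mathcal G}=\inf\{p>0:f\in p\mathcal G\}\ge\|f\|$, extended to arrays by summing squares. Its Gaussian width is $\Gamma(\mathcal G)$. To *enlarge* a dictionary by a set means to take the closed, convex, symmetric hull of their union.

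#### A.3.1 Interpolating Between Magnitude and Complexity

Fix $\theta\in(0,1)$ and define

$$\mathcal K(\tau,f)=\min_{f=e+g}\big\{\|e\|^2+\tau\|g\|_{\mathcal G}^2\big\},\qquad [f]_{\mathcal G}^2=\theta(1-\theta)\int_0^\infty\mathcal K(\tau,f)\,\tau^{-\theta-1}\,d\tau .$$

This is the real interpolation method (Bergh and Löfström, 1976). Its compatibility with Lipschitz maps is classical (Tartar, 1972), and interpolation between the norms of $A$ and $|A|$ is studied by Pisier (2010).

Both $\mathcal K$ and $[\cdot]_{\mathcal G}^2$ are additive over rows. The quantity $[\cdot]_{\mathcal G}$ satisfies the triangle inequality by Minkowski's inequality, and can only decrease when $\mathcal G$ is enlarged. Put $\Lambda^2=2\theta^\theta(1-\theta)^{1-\theta}\ge1$.

**Lemma 3.** *For every dictionary $\mathcal G$, the following hold.*

1. *$[f]_{\mathcal G}\le\|f\|^{1-\theta}\|f\|_{\mathcal G}^\theta$.*
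2. *If $[f]_{\mathcal G}\le\varepsilon^{1-\theta}P^\theta$, then $f=e+g$ with $\|e\|\le\varepsilon$ and $\|g\|_{\mathcal G}\le P$.*
3. *If $A$ is as in Lemma 1, then $[Af]_{\mathcal G}\le\sqrt{1+1/K}\,\Lambda\,[f]_{\mathcal G}$.*
4. *For every $\bar u\in V^d$ there is a dictionary $\mathcal G'$ with $\Gamma(\mathcal G')\le\Gamma(\mathcal G)+C\sqrt{\log(md)}$ such that $[\sigma(\bar u+f)-\sigma(\bar u)]_{\mathcal G'}\le[f]_{\mathcal G}$ for all $f\in V^d$.*

**Proof.** We use the identity

$$\theta(1-\theta)\int_0^\infty\min\{p,\tau p'\}\,\tau^{-\theta-1}d\tau=p^{1-\theta}(p')^\theta .$$

Part 1 follows from $\mathcal K(\tau,f)\le\min\{\|f\|^2,\tau\|f\|_{\mathcal G}^2\}$. For part 2, integrate $\mathcal K(\tau',f)\ge\min\{1,\tau'/\tau\}\mathcal K(\tau,f)$ to get $\mathcal K(\tau,f)\le\tau^\theta[f]_{\mathcal G}^2$. Then take $\tau=\varepsilon^2/P^2$.

For part 3, discard the zero rows of $A$, so that $\alpha_i,\beta_i>0$. For any split $f=e+g$, Lemma 1 and the triangle inequality for the gauge give

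$$\sum_i\frac{\|(Ae)_i\|^2}{\beta_i}\le\|e\|^2,\qquad \sum_i\frac{\|(Ag)_i\|_{\mathcal G}^2}{\alpha_i}\le\|g\|_{\mathcal G}^2 .$$

Hence $\sum_i\beta_i^{-1}\mathcal K(\tau\beta_i/\alpha_i,(Af)_i)\le\mathcal K(\tau,f)$. Integrating, with a separate change of variable in each row, gives

$$\sum_i\alpha_i^{-\theta}\beta_i^{\theta-1}[(Af)_i]_{\mathcal G}^2\le[f]_{\mathcal G}^2 .$$

The weighted AM–GM inequality gives $\alpha_i^\theta\beta_i^{1-\theta}\le\theta^\theta(1-\theta)^{1-\theta}(\alpha_i+\beta_i)\le(1+1/K)\Lambda^2$.

For part 4, write $\phi_u(g)=\sigma(u+g)-\sigma(u)$. Let $\mathcal G'$ be the dictionary generated by the sets $\phi_{\lambda\bar u_i}(\mathcal G)$, over $i\in[d]$ and $\lambda>0$. Homogeneity gives $\phi_u(g)=p\,\phi_{u/p}(g/p)$ for $p>0$, so $\|\phi_{\bar u_i}(g)\|_{\mathcal G'}\le\|g\|_{\mathcal G}$. Also $\|\phi_u(f)-\phi_u(g)\|\le\|f-g\|$. Thus $\mathcal K$ does not increase in any row.

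It remains to bound the width. Elements of $\mathcal G$ have entries in $[-\sqrt m,\sqrt m]$, so clipping $u$ to this interval does not change $\phi_u$ on $\mathcal G$. Round the clipped entries toward zero to multiples of $1/\sqrt m$. This moves each entry of $\phi_u(g)$ by at most $2/\sqrt m$, and so changes the width of the union by at most $2$. The rounded version of $\lambda\bar u_i$ is monotone in $\lambda$ in each coordinate, so it takes at most $1+m^2$ values. Apply (G1) and (G2). ∎

#### A.3.2 Sketching the Part of Small Frobenius Norm

The next proof combines column sampling (Drineas et al., 2006; applied to networks by Shamir, 2026) with a multilevel estimator in the spirit of Daniely and Granot (2024).

**Lemma 4.** *Fix a dictionary $\mathcal G$ of width at most $\Gamma$, where $\Gamma\ge1$, a matrix $L^0$ with $d$ columns, and $F,P,\varepsilon>0$. There is a list of pairs of arrays $(\bar v,z)$ with $\|z\|\le25$, of logarithmic size at most*

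$$C\,(FP\Gamma/\varepsilon)^2\log^2(d+FP/\varepsilon),$$

*with the following property. Whenever $\|L\|_F\le F$, $\|g\|\le3$ and $\|g\|_{\mathcal G}\le P$, some listed pair and some matrix $E$ satisfy*

$$\|Lg-\bar v-Ez\|\le\varepsilon,\qquad\|E\|_F\le3\|L-L^0\|_F .$$

**Proof.** Put $P_0=\min\{3,P\}$, so that $\|g\|\le P_0$. If $FP_0\le\varepsilon$, the pair $(0,0)$ suffices. Otherwise let $J=\lceil\log_2(4FP/\varepsilon)\rceil$ and $n=\lceil520(FP_0/\varepsilon)^2\rceil$.

*Discretization.* Let $p_l$ be the least positive multiple of $P/\sqrt d$ that is at least $\|g_l\|_{\mathcal G}$. Then $\sum_lp_l^2\le4P^2$. By (G3), fix $2^{-j}$-nets of $\mathcal G$ of logarithmic size at most $C4^j\Gamma^2$, using $\{0\}$ for $j=0$. Let $f_{lj}$ be the difference between the approximations of $g_l/p_l$ at levels $j$ and $j-1$. Then $\|f_{lj}\|\le3\cdot2^{-j}$. The array with rows $g_l'=p_l\sum_{j=1}^Jf_{lj}$ satisfies $\|g-g'\|\le\varepsilon/(2F)$ and $\|g'\|\le2P_0$.

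*Sampling.* Let $L_l$ be column $l$ of $L$, and let $\pi_l$ be probabilities proportional to $1+\lfloor d\|L_l\|^2/F^2\rfloor$. Then $\|L_l\|^2\le2F^2\pi_l$, and each $\pi_l$ is a ratio of integers at most $2d$. Put

$$q_{lj}=\min\Big\{1,\frac{Jp_l^24^{-j}}{\pi_lP_0^2}\Big\}.$$

Draw $l\sim\pi$ and independent Bernoulli variables $\chi_j$ of means $q_{lj}$, and set

$$Z=\frac{p_l}{\sqrt{\pi_l}}\sum_{j=1}^J\frac{\chi_j}{q_{lj}}f_{lj}.$$

Given $l$, this has mean $g_l'/\sqrt{\pi_l}$ and variance at most $9P_0^2$. Hence $\mathbb E\|Z\|^2\le13P_0^2$.

Take $n$ independent copies $(l_i,Z_i)$, and let $z$ have rows $Z_i/\sqrt n$. For a matrix $U$, let $\tilde U$ have columns $U_{l_i}/\sqrt{n\pi_{l_i}}$. Set $\bar v=\tilde L^0z$ and $E=\tilde L-\tilde L^0$. Then $\bar v+Ez=\tilde Lz$ is an average of $n$ independent unbiased estimates of $Lg'$, and

$$\mathbb E\|\tilde Lz-Lg'\|^2\le\frac{26F^2P_0^2}{n}\le\frac{\varepsilon^2}{20},\qquad\mathbb E\|z\|^2\le117,\qquad\mathbb E\|E\|_F^2=\|L-L^0\|_F^2 .$$

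*Description length.* The pair $(\bar v,z)$ is determined by recording, for each draw, $l,\pi_l,p_l$, the bits $\chi_j$, and the increments $f_{lj}$ with $\chi_j=1$. The expected number of bits is at most

$$Cn\Big(\log d+J+\Gamma^2\sum_{l,j}\pi_lq_{lj}4^j\Big)\le Cn\Big(\log d+\frac{\Gamma^2J^2P^2}{P_0^2}\Big),$$

which is within the stated bound. By Markov's inequality, for some outcome this length and the three squared norms above are all at most five times their means. Take as the list all pairs with $\|z\|\le25$ that have a description of at most five times the displayed length. ∎

#### A.3.3 Covering the Network

**Proof of Theorem 2.**

*Normalization.* Averaging over the sets $J$ in Definition 1 gives $\sum_jB_{ij}\le\kappa\nu_k^2$ in layer $k$. By (5) with constant weights, the full inner product of rows $i,j$ is at most $(d/a)B_{ij}\le\kappa B_{ij}$ in absolute value. In the first layer this is immediate.

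Divide layer $k$ by $\kappa\nu_k$. All layers now have $\|W_k\|_2\le1$, and layers $2,\dots,K$ satisfy the hypothesis of Lemma 1. Replacing the reference by a fixed member of the class at most doubles $D$, so we may assume that the reference has the same properties. In particular, $\|W_k-W_k^0\|_F\le D$ for all $k$.

Let $F^2=32Kd/t$. For $k\ge2$, we write $W_k=A+L$ with

$$\|L\|_F\le F,\qquad\|L-L^0\|_F\le D,\qquad\|L\|_2\le3,$$

where $L^0$ is independent of the network and $A$ satisfies the conclusions of Lemma 1. If $D\ge F/2$, apply the lemma to $W_k$ and take $L^0=0$. If $D<F/2$, apply it to get $W_k^0=A+L^0$, and take $L=W_k-A$. In the output layer take $A=0$ and $L^0=W^0_{K+1}$.

*Parameters.* For $\varepsilon>0$, put

$$b=t^{1/K},\quad\theta=\frac b{1+b},\quad M=\Big(\frac{1+b}2\Big)^K,\quad\rho=\varepsilon\sqrt M,\quad P=D\sqrt{\frac tM},\quad T=\frac{dD^2}{M\varepsilon^2}.$$

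Then $M\le t$ and $\Lambda^{2K}=t^\theta/M$, so

$$\Lambda^K\rho^{1-\theta}D^\theta=\varepsilon^{1-\theta}P^\theta,\qquad \frac{dD^2}{\rho^2}=T,\qquad\frac{F^2P^2}{\varepsilon^2}=32KT.\tag{6}$$

Let $\ell=\log(mdK)$. We claim that, if $T\le m$, the network outputs have a cover of radius $CK^3\varepsilon$ and logarithmic size at most $CK^4\ell^3T$.

*The induction.* Let $C_1$ be the absolute constant in (9) below, and put $\varepsilon'=2C_1K^2\varepsilon$ and $P'=2C_1K^2P$. We may assume $4(K+1)\varepsilon'\le1$, since otherwise $\{0\}$ is a cover.

Let $x_k$ now denote the array of true activations, so $\|x_k\|\le1$. For each network we make a sequence of choices from finite lists. After layer $k\le K$, we will have an array $y_k=\bar y_k+f_k$ and a dictionary $\mathcal G_k$. The center $\bar y_k$ and the dictionary depend only on the choices made so far, and

$$\|y_k-x_k\|\le4k\varepsilon',\qquad\|f_k\|\le2,\qquad\Gamma(\mathcal G_k)\le Ck\sqrt\ell,\tag{7}$$

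$$[f_k]_{\mathcal G_k}\le C_1kK\,(1+1/K)^{k/2}\Lambda^k\rho^{1-\theta}D^\theta.\tag{8}$$

These imply $\|y_k\|\le2$ and $\|\bar y_k\|\le4$. By (6), they also imply $[f_k]_{\mathcal G_k}\le(\varepsilon')^{1-\theta}(P')^\theta$. Start with $y_0=\bar y_0=x_0$, $f_0=0$ and $\mathcal G_0=\{0\}$.

*First choice: a sketch.* For $k\ge2$, Lemma 3(2) gives $f_{k-1}=e+g$ with $\|e\|\le\varepsilon'$ and $\|g\|_{\mathcal G_{k-1}}\le P'$. Also $\|g\|\le3$. Apply Lemma 4 with parameters $F,P',\varepsilon'$, and choose the resulting pair $(\bar v,z)$. Set

$$v=W_k\bar y_{k-1}+\bar v+Ez,\qquad u=Af_{k-1}+v .$$

Then $W_ky_{k-1}-u=Le+(Lg-\bar v-Ez)$ has norm at most $4\varepsilon'$. Therefore $\|u-W_kx_{k-1}\|\le4k\varepsilon'$. For $k=1$, take $\bar v=0$, $z=0$ and $u=v=W_1x_0$.

Let $v^0=W_k^0\bar y_{k-1}+\bar v$, and let $z'$ stack the arrays $\bar y_{k-1}$ and $z$. Both are determined by the choices, and $\|z'\|\le29$. The array $v$ belongs to

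$$\mathcal V=\{v^0+E'z':\|E'\|_F\le4D\}.$$

This set has Gaussian width at most $116D\sqrt d$ in a hidden layer, and at most $116D$ in the output layer.

For $k\le K$, enlarge $\mathcal G_{k-1}$ to a dictionary $\mathcal G$ by adding the normalized nonzero rows of $v^0$ and, if $z'\ne0$, the set $\{\sum_lc_lz_l'/\|z'\|:\|c\|_2\le1\}$. The latter has radius and width at most one. By (G2), the width increases by at most $C\sqrt\ell$. We now have

$$\|v^0\|_{\mathcal G}\le\|v^0\|,\qquad\|E'z'\|_{\mathcal G}\le29\|E'\|_F\quad\text{for every }E'.$$

*Second choice: a center.* We choose $\bar u$ below and put $y_k=\sigma(u)$, $\bar y_k=\sigma(\bar u)$ and $f_k=y_k-\bar y_k$. The first bound in (7) is then immediate. There are two cases, and the same case applies in all layers.

- If $\min\{\rho,D\}\le1/(300K)$, choose $\bar u$ nearest to $v$ in a $\rho$-net contained in $\mathcal V$. By (G3) and (6), this net has logarithmic size at most $CT$. We have $\|v-\bar u\|_{\mathcal G}\le232D$ and $\|v-\bar u\|\le\min\{\rho,232D\}\le1/K$. Thus $\|f_k\|\le\sqrt{1+1/K}\,\|f_{k-1}\|+1/K$, and iterating from $f_0=0$ gives $\|f_k\|\le2$.
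- Otherwise choose $\bar u=0$, so that $\|f_k\|=\|y_k\|\le2$. Here $\|v\|\le\|u\|+\|Af_{k-1}\|\le5\le CK\rho$, and $\|v\|_{\mathcal G}\le5+232D\le CKD$.

In either case Lemma 3(1) gives, for an absolute constant $C_1$,

$$[v-\bar u]_{\mathcal G}\le C_1K\rho^{1-\theta}D^\theta.\tag{9}$$

Let $\mathcal G_k$ be the dictionary given by Lemma 3(4) for $\mathcal G$ and $\bar u$. Since $u-\bar u=Af_{k-1}+(v-\bar u)$, parts 3 and 4 of that lemma, together with (9), prove (8) and the width bound in (7). Neither $A$ nor $E$ has to be recorded.

*Counting.* In the output layer $u=v$, and we choose a point of an $\varepsilon$-net of $\mathcal V$. This net has logarithmic size at most $CD^2/\varepsilon^2\le CT$. The chosen point is within $4(K+1)\varepsilon'+\varepsilon\le CK^3\varepsilon$ of the true output. By (6), (7) and $T\le m$, each list of sketches has logarithmic size at most $CK^3\ell^3T$. Every list depends only on earlier choices, so the logarithmic sizes add. This proves the claim.

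*Chaining.* Let $\varepsilon_0=D\sqrt{d/(Mm)}$. At every radius $r\ge CK^3\varepsilon_0$, the claim bounds the covering number $\mathcal N(r)$ by

$$\sqrt{\log\mathcal N(r)/m}\le CK^5\ell^{3/2}\varepsilon_0/r .$$

All outputs are within $(K+1)D\le(K+1)\sqrt m\,\varepsilon_0$ of the reference output. By (G4), the Rademacher complexity is at most $CK^5\ell^{5/2}\varepsilon_0$.

Undoing the normalization multiplies outputs by $\kappa^{K+1}\zeta$ and replaces $D$ by $2D/\kappa$. Since $d/M\le\kappa d_\star$, the theorem follows from (G5). ∎

### A.4 The Optimal Effective Width

**Proof of Corollary 1.** Theorem 2 with $\delta=1/2$ gives

$$d_{\rm opt}\le CK^{10}\kappa^{2K+2}\log^5(dK)\,d_\star .$$

Since $d\le\kappa a$, this proves part 2.

For the lower bounds, take the uniform distribution on the points of Theorem 1, label them all $+1$, and let $m=\lfloor N/2\rfloor$. For every sample, some $h\in\mathcal H_1$ outputs $\gamma\zeta$ on the sampled points and $-\gamma\zeta$ on the others, with all radii at least $\gamma$. Both empirical terms in (1) vanish, while $R_0(h)\ge1/2$. As $a/3\le N\le a^2$, it follows that

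$$d_{\rm opt}\gtrapprox N\gamma^2\gtrapprox\frac at\prod_j\frac{2b_j}{1+b_j}.\tag{10}$$

If $t^{1/K}$ is a power of two, take all $b_j=t^{1/K}$, and the right side is $d_\star$. If $K=o(\log a)$, take all $b_j=1$ and use $d_\star\le2^Ka/t$. This proves part 3. If $K\ge\log_2t$, take $\lfloor\log_2t\rfloor$ factors equal to $2$ and the others equal to $1$. This gives the second claim of part 1.

For the first claim, let $\varphi(x)=\log_2\big(2^{1+x}/(1+2^x)\big)$ and $x=(\log_2t)/K$, so that $d_\star=(a/t)2^{K\varphi(x)}$. Choose $\log_2b_j\in\{\lfloor x\rfloor,\lceil x\rceil\}$ with sum $\lfloor Kx\rfloor$. The product in (10) is then at least $2^{K\bar\varphi(x)-1}$, where $\bar\varphi$ interpolates $\varphi$ linearly between integers.

For $x\le1$, we have $\varphi(x)\le x/2$ and $\bar\varphi(x)=x\log_2(4/3)$. For $x\ge1$, we have $\varphi(x)-\bar\varphi(x)\le\max|\varphi''|/8=(\ln2)/32$. In both cases $\varphi(x)-\bar\varphi(x)\le0.085x$, which proves the claim. ∎

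## B Gaussian and Rademacher Tools

For a bounded subset $S$ of a Euclidean space, let $\Gamma(S)=\mathbb E\sup_{f\in S}\langle g,f\rangle$, where $g$ is standard Gaussian for the given inner product. For the first three facts see Ledoux and Talagrand (1991). For the last two see Bartlett et al. (2017) and Mohri et al. (2018).

**(G1) Comparison.** Gaussian width is unchanged by translations and closed convex hulls. It does not increase under $1$-Lipschitz maps.

**(G2) Unions.** If $S_1,\dots,S_n$ lie in the unit ball, then $\Gamma(\bigcup_iS_i)\le\max_i\Gamma(S_i)+\sqrt{2\log n}$, by Gaussian concentration.

**(G3) Sudakov's inequality.** The set $S$ contains an $\varepsilon$-net of logarithmic size at most $C\,\Gamma(S)^2/\varepsilon^2$.

**(G4) Dudley's inequality.** If a class has covering numbers $\mathcal N(r)$ in $V$, then for every $r_0>0$ its empirical Rademacher complexity is at most $Cr_0+C\int_{r_0}^\infty\sqrt{\log\mathcal N(r)/m}\,dr$.

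**(G5) Margin bound.** Suppose a class has empirical Rademacher complexity at most $\mathfrak r$ on every sample of size $m$. For fixed $\gamma>0$, with probability at least $1-\delta$, all its members satisfy

$$R_0(h)\le\hat R_\gamma(h)+\frac{2\mathfrak r}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$
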